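# The Efficiency Bound for a Single-Index Risk Score Across Arbitrarily Many Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Ma, Wang, Kravitz and Carroll (2017) studied logistic models in which several populations share a single-index score, but each has its own slope and covariate effects. They proved efficiency for a fixed number of populations of comparable size. We remove both restrictions for the index weights. We assume bounded coefficients, covariate densities bounded above and below on a known support, and a twice continuously differentiable link whose derivative is rarely near zero. Let $n$ be the total sample size and $p$ the number of continuous regressors with population-specific coefficients. Let $\pi_k$ be the probability that minus the conditional log-likelihood of population $k$ exceeds $p\log\log n$. Locally uniform root-$n$ estimation is possible if the size-weighted average of $\pi_k$ times the squared slope stays away from zero, and impossible if it tends to zero. In the first case, under a condition on the least favorable direction, the local asymptotic minimax bound is the classical one with the information from population $k$ multiplied by $\pi_k$. We construct an asymptotically normal estimator that attains this bound.

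**Some Key Words:** Asymptotic theory; Combining data sets; Entropy; Incidental parameters; Logistic regression; Semiparametric efficiency; Single-index models.

**Short title:** Single-Index Models Across Many Populations

## 1 Introduction

We study the model of Ma et al. (2017) when the number of populations and their sizes are unrestricted. For one disease, we determine how much usable information each population carries about the shared index, and we construct an estimator that uses all of it.

The model comes from nutritional epidemiology, where one diet score should serve many populations. With $H$ the logistic distribution function, the risk in population $k=1,\ldots,K$ is

$$H\{\beta_k\,m(X_0+X_*^{T}\alpha)+\text{covariate effects specific to population }k\}. \tag{1}$$

The weights $\alpha$ and the unknown function $m$ are shared. Theorems 2 and 3 of Ma et al. (2017) show that a profile spline estimator is asymptotically normal and efficient when $K$ is fixed and the sizes $n_k$ are of the same order.

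If the populations are clinics or neighborhoods, $K$ is large and their coefficients are incidental parameters (Neyman and Scott, 1948). Conditional likelihood does not help. When the score is continuously distributed, the sufficient statistic for $\beta_k$ almost surely determines all the responses.

Our result has a simple form when the populations happen to be alike, each of size $T$ and with nonzero slope. Let $h$ and $\sigma^2$ be the mean and variance of minus the conditional log-likelihood of one individual. Let $p$ count the score and the continuous covariates, and let $\Sigma_0$ be the classical bound for $\alpha$. Under the boundedness and smoothness conditions (C1)–(C3) of Appendix A.2, the smallest asymptotic covariance in the local minimax sense is

$$\Sigma_0/\Phi(z),\qquad z=\lim\frac{Th-p\log\log n}{\sigma\sqrt T}, \tag{2}$$

where $\Phi$ is the standard normal distribution function. If $z=-\infty$, the root-$n$ rate cannot be attained locally uniformly. Thus, as $T\to\infty$, nothing is lost if $K\le\exp\exp\{(1-\epsilon)Th/p\}$, and the rate is lost if $K\ge\exp\exp\{(1+\epsilon)Th/p\}$. The general theorems allow the sizes, coefficients and covariate distributions to differ among populations.

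Section 2 gives the model, earlier work and the new bound. Section 3 gives the estimator and the main theorems. Section 4 treats several dependent diseases, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Single-Index Model for Many Populations

### 2.1 Model and Notation

The populations are independent. Population $k$ consists of $n_k\ge1$ independent and identically distributed individuals, and $n=\sum_kn_k\to\infty$. An individual has a binary response $Y$ and covariates $\mathbb C=(X,Z,W)$:

- $X=(X_0,X_*^T)^T$ lies in a known compact convex set $\mathcal X\subset\mathbb R^{J+1}$;
- $Z\in[0,1]^{p-1}$ is continuous, and is absent if $p=1$;
- $W\in\mathbb Z^{d-p}$ is discrete, for example an intercept and dummy variables.

The covariates have an unknown density $f_k$ in population $k$. Put $U(\alpha)=X_0+X_*^T\alpha$, $g(X)=m\{U(\alpha)\}$, $D=\{g(X),Z^T,W^T\}^T$ and $\gamma_k=(\beta_k,\theta_{k1}^T,\theta_{k2}^T)^T$. The model is

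$$\mathrm{pr}(Y_{ik}=1\mid\mathbb C_{ik})=H_{ik}=H\{\beta_kg(X_{ik})+Z_{ik}^T\theta_{k1}+W_{ik}^T\theta_{k2}\}=H(\gamma_k^TD_{ik}). \tag{3}$$

We write $V_{ik}=H_{ik}(1-H_{ik})$ and mark the true $\alpha$, $m$ and $g$ by a superscript 0. The dimensions and supports are fixed. Everything else may vary with $n$. We omit the subgroup indicator of Ma et al. (2017), so the same covariates are recorded for everyone.

**Remark 1** The link is identified only up to an affine map. Let $\|\cdot\|$ be the $L_2$ norm under the uniform distribution on $\mathcal X$. For a known integer $q\ge2$ and constant $M$, let $\mathcal G$ consist of the functions $m\{U(\alpha)\}$ that have mean zero and norm one under this distribution, with $|\alpha|\le M$ and $\|m\|_{C^q(\mathbb R)}\le M$. We take $g^0\in\mathcal G$. Its sign remains arbitrary and does not affect $\alpha$.

For one population, (3) is the model of Carroll et al. (1997). Cheng et al. (2014) and Chen et al. (2015) treat related models for many clusters, but with coefficients common to all clusters.

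Group-specific coefficients have mostly been studied in parametric panels of $K$ groups of size $T$. The usual theory for maximum likelihood needs $K=o(T)$; see Hahn and Newey (2004), who relax this by bias correction. Bonhomme et al. (2026) allow $K=o(T^j)$ for any fixed $j$, using the projected scores of Waterman and Lindsay (1996). The closest ideas to ours are the approximate version, due to Dhaene and Weidner (2023), of functional differencing (Bonhomme, 2012), and the infinite-order correction of Beyhum et al. (2026), which is aimed at average effects. Chamberlain (2010) gives zero-information results for short binary panels. To our knowledge, these papers neither treat a group-specific slope on an unknown function nor give a bound such as (2).

### 2.2 Usable Information

Let $\tau=\log\log n$, and define

$$\Lambda_k=-\sum_{i=1}^{n_k}\{Y_{ik}\log H_{ik}+(1-Y_{ik})\log(1-H_{ik})\},\qquad \pi_k=\mathrm{pr}(\Lambda_k>p\tau).$$

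For a function $v$ on $\mathcal X$, let $b_k(v)$ minimize $E_k[V\{v(X)-b^TD\}^2]$, and put $v^\perp=v(X)-b_k(v)^TD$. Define

$$I_k(v,w)=\beta_k^2E_k(Vv^\perp w^\perp),\qquad \mathcal I_n(v,w)=n^{-1}\sum_kn_k\pi_kI_k(v,w).$$

Writing $\mathcal I_n(v)=\mathcal I_n(v,v)$ and $U=U(\alpha^0)$, define $\Sigma_n$ by

$$a^T\Sigma_n^{-1}a=\inf_\eta\,\mathcal I_n\{m^{0\prime}(U)X_*^Ta-\eta(U)\},\qquad a\in\mathbb R^J, \tag{4}$$

where $\eta(U)$ is square integrable. For fixed $K$ and comparable sizes, every $\pi_k$ eventually equals one. Then $\Sigma_n$ is the $\alpha$ block of the bound of Ma et al. (2017), scaled by the total sample size.

If $\Lambda_k$ has mean $n_kh_k$ and variance $n_k\sigma_k^2$, one may replace $\pi_k$ by $\Phi\{(n_kh_k-p\tau)/(\sigma_k\sqrt{n_k})\}$; see Lemma 3. The same normal approximation occurs in source coding (Strassen, 1962).

Informally, a response vector of probability $e^{-\Lambda}$ has about $e^\Lambda$ competitors with nearly the same sufficient statistic. Removing $\gamma_k$ to accuracy $n^{-1/2}$ imposes about $(\log n)^p$ linear constraints on them. Almost all the information survives when competitors outnumber constraints, and almost none survives otherwise.

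## 3 Projection Estimating Procedure

Put $T_*=\lceil\tau\log\tau\rceil$, $\omega=\tau^{2/5}$ and $r=\lceil3\log n/\tau\rceil$. A population of size less than $2T_*$ forms one block. Larger populations are cut into blocks with sizes in $[T_*,2T_*)$.

Consider a block of size $T$ and a working score $g\in\mathcal G$. For $y\in\{0,1\}^T$ let

$$D_{gi}=\{g(X_i),Z_i^T,W_i^T\}^T,\qquad S_g(y)=\sum_iy_iD_{gi},\qquad A^v(y)=\sum_iy_iv(X_i).$$

Partition $\mathbb G=\mathbb R^p\times\mathbb Z^{d-p}$ into cubes $(j+[0,1)^p)\times\{j'\}$, with $j,j'$ integer vectors. A *cell* $c$ is the set of $y$ for which $S_g(y)$ lies in a given cube, whose center is denoted by $s_c$. Polynomials on a cube are polynomials in its $p$ continuous coordinates.

Call $c$ *large* if it has at least $e^{p\tau+\omega}$ elements. *Retain* it if it is large and

$$\sum_{y\in c}[\partial_1f\{S_g(y)\}]^2\le n^{0.02}\sum_{y\in c}[f\{S_g(y)\}]^2\quad\text{for every polynomial $f$ of degree at most $r$}. \tag{5}$$

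Given a function on $c$, fit a polynomial of degree at most $r$ in $S_g(y)$ by ordinary least squares. Let $\Pi$ return the fitted values. On a retained cell, let $\Pi'$ return the fitted values of $\partial_1f$. By (5), $\Pi'$ is well defined and has norm at most $n^{0.01}$.

Let $\hat\beta$ be the first coordinate of the least-norm maximizer of $\gamma^Ts_c-\sum_i\log\{1+\exp(\gamma^TD_{gi})\}$ over $|\gamma|\le M$. On retained cells define

$$\psi^v=\hat\beta\,(A^v-\Pi A^v),\qquad \dot\psi^{v,w}=(\Pi')^T(\psi^vA^w), \tag{6}$$

and set both to zero elsewhere. A subscript $b$ denotes their values at the observed responses of block $b$. The statistic $\dot\psi$ estimates the change in the mean of $\psi$ when the score moves in direction $w$. Differentiation supplies the unknown factor $\beta_k$ in that change.

Designate each block a pilot block independently with probability $1/\log n$. Put $n_0=n/\log n$ and $\varepsilon_n=n^{-q/(2q+1)}$. Let $\mathcal G_n\subset\mathcal G$ be a smallest $\varepsilon_n$-net in the supremum norm.

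**Step 1.** Let $\varrho=n^{-1/\{20(J+p+1)\}}$, and fix a support point $(z_0,w_0)$ of $(Z,W)$. For $\mathbf x=(x_1,x_2,x_3)\in\mathcal X^3$, write $\Delta g(\mathbf x)=g(x_1)+g(x_2)-2g(x_3)$. For four individuals, define

$$\Xi(\mathbf x)=1\{Y=(1,1,0,0)\}-1\{Y=(0,0,1,1)\}$$

if their values of $X$ are within $\varrho$ of $x_1,x_2,x_3,x_3$, respectively, and their values of $(Z,W)$ are within $\varrho$ of $(z_0,w_0)$. Otherwise put $\Xi(\mathbf x)=0$.

In each pilot block of size at least eight, compute $\Xi_b$ and $\Xi_b'$ from the first two groups of four. Let $\hat\Xi=n_0^{-1}\varrho^{-8(J+p)}\sum_b\Xi_b\Xi_b'$. Choose $\check g\in\mathcal G_n$ such that

$$(\Delta\check g)^2\le(|\hat\Xi|+\varrho^2)\log n \tag{7}$$

at all triples from a smallest $\varrho$-net of $\mathcal X$.

**Step 2.** Let $\mathcal N=\{g\in\mathcal G_n:\|g-\check g\|_\infty\le\varrho\log n\}$. Put $\Psi_0(g,g')=n_0^{-1}\sum_{\rm pilot}\psi_b^{g'-g}$, computed with working score $g$. Define

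$$\tilde g=\tilde m\{U(\tilde\alpha)\}=\arg\min_{g\in\mathcal N}\,\max_{g'\in\mathcal N}\frac{|\Psi_0(g,g')|}{\|g'-g\|+\varepsilon_n}.$$

**Step 3.** Write $\tilde U=U(\tilde\alpha)$. Remove an interval of length $1/\log n$ from each end of its range, and let $\mathcal X_n$ be the part of $\mathcal X$ that remains. Let $\mathcal L_0$ consist of the functions

$$v=1_{\mathcal X_n}\{\tilde m'(\tilde U)X_*^Ta+\eta(\tilde U)\},$$

where $\eta$ is a linear spline on $N=\lceil n^{0.3}\rceil$ equal subintervals of the trimmed range. Write $Rv=a$. Let $\mathcal L$ be the subspace orthogonal to $1$ and $\tilde g$. Identify it with a Euclidean space through an orthonormal basis $(v_j)$.

Let $\iota_b$ indicate that block $b$ is not a pilot block and has all its $X_i$ in $\mathcal X_n$. With working score $\tilde g$, form $\psi_b=(\psi_b^{v_j})_j$ and $\dot\psi_b=(\dot\psi_b^{v_j,v_l})_{j,l}$. Define

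$$\hat\Gamma=n^{-1}\sum_b\iota_b\dot\psi_b,\qquad \hat\Omega=n^{-1}\sum_b\iota_b\psi_b\psi_b^T,$$

$$\hat\alpha=\tilde\alpha+R\hat\Gamma^{-1}n^{-1}\sum_b\iota_b\psi_b,\qquad \hat\Sigma=R\hat\Gamma^{-1}\hat\Omega\hat\Gamma^{-T}R^T. \tag{8}$$

If a step is undefined, its output is chosen arbitrarily. This has probability tending to zero under (C1)–(C4).

The conditions are listed in Appendix A.2. Briefly, (C1)–(C3) bound the densities and parameters and require that $m^{0\prime}$ is rarely near zero. Condition (C4) is $\liminf n^{-1}\sum_kn_k\pi_k\beta_k^2>0$. Condition (C5) says that the infimum in (4) can be approached by uniformly smooth functions. There is no other restriction on $K$ or the $n_k$.

**Theorem 1** *Under (C1)–(C4), with probability tending to one,*
$$|\tilde\alpha-\alpha^0|+\min_\pm\|\tilde g\mp g^0\|\le n^{-q/(2q+1)+o(1)}.$$

**Theorem 2** *Under (C1)–(C4), the eigenvalues of $\hat\Sigma$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one, and*
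$$n^{1/2}\hat\Sigma^{-1/2}(\hat\alpha-\alpha^0)\to\mathrm{Normal}(0,\mathrm{Id}_J).$$
*If (C5) also holds, then $\hat\Sigma-\Sigma_n\to0$ in probability.*

For the lower bound, let $\mathcal U_n$ be the set of models (3) with the same population sizes whose parameters $(\alpha,m,\gamma_k',f_k')$ satisfy

$$|\alpha-\alpha^0|+\|m-m^0\|_{C^q}\le n^{-2/5},\qquad \max_k\big(|\gamma_k'-\gamma_k|+\|f_k'/f_k-1\|_\infty\big)\le1/\log n.$$

**Theorem 3** *Assume (C1)–(C3), and let $\bar\alpha$ be any sequence of estimators.*

*(a) Suppose that (C4) and (C5) hold and $\Sigma_n\to\Sigma$. For every bounded continuous loss $\mathsf L\ge0$ with symmetric convex sublevel sets,*
$$\liminf_n\sup_{\mathcal U_n}E\,\mathsf L\{n^{1/2}(\bar\alpha-\alpha)\}\ge E\,\mathsf L\{\mathrm{Normal}(0,\Sigma)\}.$$
*For $\hat\alpha$, computed with $2M$ in place of $M$, the supremum converges to the right side.*

*(b) Suppose instead that $n^{-1}\sum_kn_k\pi_k\beta_k^2\to0$. For every $B<\infty$,*
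$$\liminf_n\sup_{\mathcal U_n}\mathrm{pr}(n^{1/2}|\bar\alpha-\alpha|>B)\ge1/2,$$
*even if $m$ is known.*

To obtain (2), take $g^0$ fixed, all $n_k=T$, and all $(f_k,\gamma_k)$ equal to one fixed pair with $\beta\ne0$. Then $\mathcal I_n=\pi_1I_1$ and $\pi_1\to\Phi(z)$. Condition (C5) holds because smooth functions are dense in $L_2$.

## 4 Generalization to Multiple Diseases

Suppose that population $k$ has $L_k\le M$ diseases. Each follows (3) marginally, with its own $\gamma_{k\ell}$ and $\pi_{k\ell}$. The dependence among the diseases of one individual is unknown. Apply Steps 1–3 after summing $\Xi_b\Xi_b'$, $\psi_b$ and $\dot\psi_b$ over the diseases in each block.

**Theorem 4** *Assume (C1)–(C3) for each disease, $\min_{k,\ell}\pi_{k\ell}\to1$ and $\liminf n^{-1}\sum_{k,\ell}n_k\beta_{k\ell}^2>0$. Assume that the conditional correlation matrices of the diseases have eigenvalues at least $1/M$. Then Theorem 1 and the first assertion of Theorem 2 remain true.*

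This is a working-independence estimator, and we do not claim that it is efficient.

## 5 Discussion

For the shared weights, the bound of Ma et al. (2017) extends to arbitrarily many populations once population $k$ is discounted by $\pi_k$. The estimator does not need to know the discounts. The lower bound uses the fact that covariate distributions may differ among populations. It need not hold if they are known to be equal.

We do not estimate the individual $\gamma_k$, and our regularity conditions are not nested with those of Ma et al. (2017). We require a joint covariate density and (C3), but allow the density of the index to vanish at its endpoints. Steps 1 and 2 search over large nets, and $\log\log n$ grows slowly. The results therefore identify a statistical limit, and we make no claim about performance in moderate samples.

## Appendix

### A.1 Conventions and Definitions

Positive constants $c,C$ and all remainder terms are uniform over blocks, and $n$ is taken sufficiently large. A quantity is *negligible* if it is $O(\tau^{-j})$ for every $j$. Every block has $2^T=n^{o(1)}$ and $T=o(\omega^3)$.

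Within a block we drop the index $k$, and write $E_*$ and $\mathrm{pr}_*$ for conditioning on all its covariates. Put $S=S_{g^0}$, $L_i=\gamma^TD_i$ and

$$P(y)=\mathrm{pr}_*(Y=y)=\prod_iP_i(y_i)=e^{\gamma^TS(y)}/\mathcal Z.$$

We identify a function $v$ with the vector of values $v_i=v(X_i)$, whose Euclidean norm is $|v|$. Let

$$A_0^v=\sum_i(Y_i-H_i)v_i,\qquad \xi^v=\beta\sum_i(Y_i-H_i)v_i^\perp,\qquad \Lambda=-\log P(Y),\qquad \kappa=1(\Lambda>p\tau).$$

Then $E_*(A_0^v)^4\le C|v|^4$. Since $H_i\in[c,1-c]$, we have $cT\le\Lambda\le CT$. Thus $\kappa=1$ if $T\ge T_*$, and $E\kappa=\pi_k$ for every block of population $k$. Also, for some $c_0>0$, a block with $T<c_0\tau$ has no large cell and has $\Lambda<p\tau/2$.

We use three facts about a polynomial $f$ of degree at most $j$ on a cube $Q\subset\mathbb R^p$ with side between 1 and 3.

**(P1)** If $f\not\equiv0$ and $j\delta\le1$, the points of $Q$ within $\delta$ of $\{f=0\}$ have volume at most $Cj\delta$ (Wongkew, 1993).

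**(P2)** If $|f|\le1$ on a fraction $\lambda$ of $Q$, then $\sup_Q|f|\le(4p/\lambda)^j$ (Brudnyi and Ganzburg, 1973).

**(P3)** $\sup_Q|\nabla f|\le Cj^2\sup_Q|f|$ (Markov's inequality for polynomials).

### A.2 Regularity Conditions

**(C1)** The known compact convex set $\mathcal X$ has nonempty interior. The support $\mathcal W$ of $W$ is finite, generates $\mathbb Z^{d-p}$ as a group, and has first coordinate one. With respect to the uniform distribution on $\mathcal X\times[0,1]^{p-1}\times\mathcal W$, the densities satisfy $1/M\le f_k\le M$.

**(C2)** $g^0\in\mathcal G$ and $|\gamma_k|\le M$ for all $k$.

**(C3)** For $1/\log n\le t\le1$, the set $\{x\in\mathcal X:|m^{0\prime}(U)|\le t\}$ has uniform probability at most $Mt^{1/M}$.

**(C4)** $\liminf n^{-1}\sum_kn_k\pi_k\beta_k^2>0$.

**(C5)** For every $\epsilon>0$ there are $\mathbb R^J$-valued functions $\eta_{n,\epsilon}$, bounded in $C^q$ uniformly in $n$, such that $a^T\eta_{n,\epsilon}$ attains the infimum in (4) to within $\epsilon$ for all unit vectors $a$ and all large $n$.

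Condition (C3) allows finitely many critical points of finite order. Condition (C5) holds, by mollification, if the minimizers in (4) are bounded in $C^1$. That is a uniform version of the assumption in Ma et al. (2017).

Under the uniform distribution, $X$, $Z$ and $W$ are independent. Hence (C1) and (C2) give $E_k(VDD^T)\ge c\,\mathrm{Id}$, $|b_k(v)|\le C\|v\|$ and

$$c\beta_k^2\min_{a_1,a_2}\|v-a_1-a_2g^0\|^2\le I_k(v,v)\le C\beta_k^2\|v\|^2. \tag{A.1}$$

### A.3 Proof of Theorem 1

We begin with five lemmas, all under (C1)–(C3).

**Lemma 1** *Let $g=m\{U(\alpha)\}\in\mathcal G$.*

*(a) If $g'\in\mathcal G$ has weights $\alpha'$, then $|\alpha-\alpha'|\le C\|g-g'\|$.*

*(b) There is a ball $B\subset\mathcal X$, at distance at least $c$ from the boundary, such that $|a|\le C\|1_B[m'\{U(\alpha)\}X_*^Ta+\eta\{U(\alpha)\}]\|$ for all $a$ and $\eta$.*

*(c) For fixed $t_1>0$, $E\sin^2(t^TD/2)\ge c$ for all $t\in\mathbb R^p\times[-\pi,\pi]^{d-p}$ with $|t|\ge t_1$.*

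*(d) After removal of a set of values of $X$ with probability at most $\tau^{-3}$, $D$ has density at most $\tau^C$ on $\mathbb G$.*

**Proof.** Since $g$ has mean zero and norm one, $|m'\{U(\alpha)\}|\ge c$ somewhere in $\mathcal X$. By convexity and $|m''|\le M$, the same holds with a smaller $c$ on a ball $B$ of radius $c$, at distance $c$ from the boundary. In the coordinates $\{U(\alpha'),X_*\}$, this ball contains a box with sides at least $c$.

For two points of the box with the same $U(\alpha')$, the values of $g'$ agree, while $|g(x)-g(x')|\ge c|(x_*-x_*')^T(\alpha-\alpha')|$. Squaring and integrating gives (a). Taking $\alpha'=\alpha$ and differencing in the same way gives (b).

The same box shows that the law of $D$ dominates a multiple of the uniform law on $Q\times\mathcal W$, for a cube $Q$ of fixed side in a bounded region. The integral of $\sin^2(t^Ts/2)$ over this set is continuous in $t$ and in the position of $Q$. It is positive for $t\ne0$, because $\mathcal W$ generates the lattice. It tends to a positive constant as $|t|\to\infty$, uniformly in that position. This gives (c).

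For (d), remove $\{|m^{0\prime}(U)|\le t\}$ with $t=\tau^{-4M}$, and use (C3). By Rolle's theorem, two remaining solutions of $m^0(u)=s$ are at least $t/M$ apart. The change-of-variables formula therefore bounds the density by $Ct^{-2}$. ∎

**Lemma 2** *Let $g\in\mathcal G$, $e=g^0-g$ and $\|e\|_\infty\le(\log n)^{-3}$. For all covariate values,*

$$|\psi^v|\le n^{o(1)}|v|,\qquad|\dot\psi^{v,w}|\le n^{0.01+o(1)}|v||w|,\qquad E_*(A^v-\Pi A^v)^2\le C|v|^2, \tag{A.2}$$

$$E_*\psi^v=\beta E_*(\psi^vA_0^e)+O\{n^{o(1)}|v|(|e|^2+n^{-2})\}, \tag{A.3}$$

$$E_*\dot\psi^{v,w}=\beta E_*(\psi^vA_0^w)+O\{n^{0.01+o(1)}|v||w|(|e|+n^{-2})\}. \tag{A.4}$$

*For $w=1$ or $w=g$, the first term on the right of (A.4) may be omitted.*

**Proof.** Put $P_g(y)=e^{\gamma^TS_g(y)}/\mathcal Z=P(y)e^{-\beta A^e(y)}$. Within a cell, $P_g$ and $P$ vary by bounded factors. The operator $\mathrm{Id}-\Pi$ is a Euclidean contraction that annihilates constants, so it may be applied to $A_0^v$ in place of $A^v$. These facts, $\|\Pi'\|\le n^{0.01}$ and $2^T=n^{o(1)}$ give (A.2).

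On a cube, the Taylor polynomials of $e^{\gamma^Ts}$ about $s_c$ of degrees $r-1$ and $r$ have relative error at most $C^r/r!=n^{-3+o(1)}$. The function $\psi^v$ is orthogonal to polynomials of degree at most $r$, and $\Pi'$ differentiates them exactly. Therefore

$$\sum_y\psi^vP_g=O(n^{-2}|v|),\qquad \sum_y\dot\psi^{v,w}P_g=\sum_y\psi^vA^w\,\Pi'P_g=\beta\sum_y\psi^vA^wP_g+O(n^{-2}|v||w|).$$

The first relation says that $E_*(\psi^ve^{-\beta A_0^e})=O(n^{-2}|v|)$. Expanding the exponential gives (A.3).

The first relation also lets us replace $A^w$ by $A_0^w$ in the second. Replacing $P_g$ by $P$ on both sides, using $|P-P_g|\le CT^{1/2}|e|P$, gives (A.4). If $w=1$ or $w=g$, then $A^w$ is a coordinate of $S_g$. The Taylor polynomial of degree $r-1$ then gives $\sum_y\psi^vA^wP_g=O(n^{-2}|v|)$. ∎

**Lemma 3** *Uniformly over blocks and square integrable $v,w$,*

$$\beta^2\,\mathrm{pr}(|\Lambda-p\tau|\le3\omega)\to0,\qquad E\{(\xi^v)^21(|\Lambda-p\tau|\le2\omega)\}=o(T)\|v\|^2. \tag{A.5}$$

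*Moreover, $E(\kappa\xi^v)=o(T^{1/2})\|v\|$, and both $E(\kappa\xi^v\xi^w)$ and $\beta E(\kappa\xi^vA_0^w)$ equal $T\pi_kI_k(v,w)+o(T)\|v\|\|w\|$. The normal approximation of Section 2.2 changes $\beta_k^2\pi_k$ by $o(1)$, uniformly in $k$.*

**Proof.** Write $\Lambda=\sum_i\lambda_i$, where $\lambda_i=\log(1+e^{L_i})-Y_iL_i$ is bounded and has variance at least $E(VL^2)\ge c\beta^2$. If $T\ge c_0\tau$, the Berry–Esseen theorem has error at most $C/(|\beta|T^{1/2})$. Since $\omega=o(\tau^{1/2})$, this gives the first claim and, applied to whole populations, the last. For $T<c_0\tau$, both follow from $\Lambda<p\tau/2$.

Put $\zeta_i=(Y_i-H_i)v_i^\perp$. Let $\zeta_i'$ be $(Y_i-H_i)w_i$ or $(Y_i-H_i)w_i^\perp$. Then $E\zeta_i=E\zeta_i'=0$ and $E\zeta_i\lambda_i=-E(Vv^\perp L)=0$.

Let $\chi$ satisfy $|\chi^{(j)}|\le C\omega^{-j}$ for $0\le j\le3$. Expand $\chi(\Lambda)$ to second order in $\lambda_1+\lambda_2$. Every polynomial term has zero expectation against $\zeta_1\zeta_2'$, so $|E\{\zeta_1\zeta_2'\chi(\Lambda)\}|\le C\omega^{-3}\|v\|\|w\|$. Expanding in $\lambda_1$ alone treats the diagonal and linear terms. We obtain

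$$E\Big\{\chi(\Lambda)\sum_i\zeta_i\sum_j\zeta_j'\Big\}=TE\chi(\Lambda)\,E\zeta_1\zeta_1'+O(T\omega^{-1}+T^2\omega^{-3})\|v\|\|w\|,$$

$$E\Big\{\chi(\Lambda)\sum_i\zeta_i\Big\}=O(T\omega^{-2})\|v\|.$$

The two remainder factors are $o(T)$ and $o(T^{1/2})$.

First take $\chi\ge0$ equal to one within $2\omega$ of $p\tau$ and zero beyond $3\omega$. This proves the second part of (A.5). Next take a smooth step that agrees with $\kappa$ beyond $\omega$ of $p\tau$. By (A.5) and the Cauchy–Schwarz inequality, it may be replaced by $\kappa$. This gives the remaining claims. ∎

The next lemma uses a second-moment argument for random subset sums, in the spirit of Borgs et al. (2001). Let $k_\varepsilon$ be the uniform density on $[-\varepsilon,\varepsilon]^p\times\{0\}$. Put

$$\delta=e^{-\tau-\omega/(4p)},\qquad \mathcal K=\{s\in\mathbb G:e^{\gamma^Ts}/\mathcal Z\le e^{-p\tau-3\omega/4}\}.$$

Let $S^*$ be $S(Y)$ plus independent noise with density $k_\delta$. Given the covariates, let $\mathsf f$ be the density of $S^*$, and let $\mathsf f_u$ be the density of the signed measure $B\mapsto E_*\{A_0^u1(S^*\in B)\}$.

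**Lemma 4** *If $T\ge c_0\tau$, there is a covariate event $\mathcal E$ with $\mathrm{pr}(\mathcal E^c\mid\mathbb C_{i_0})\to0$, uniformly in $i_0$ and $\mathbb C_{i_0}$, on which*

$$\sum_iD_iD_i^T\ge cT\,\mathrm{Id},\qquad\|\mathsf f\|_{L_2(\mathcal K)}\le C,\qquad\|\mathsf f_u\|_{L_1(\mathcal K)}\le CT^{-c}$$

*for all $u\in\mathbb R^T$ with $|u|\le1$ and $\sum_iu_iV_iD_i=0$.*

**Proof.** Expectations over covariates are conditional on $\mathbb C_{i_0}$. The matrix inequality has probability tending to one by Chebyshev's inequality.

Round $L_j$ down to a multiple $\bar L_j$ of $1/T$. Let $\bar P_j$ be the Bernoulli law with logit $\bar L_j$, so that $e^{-1/T}\le P_j/\bar P_j\le e^{1/T}$. With $T_1=\lceil\tau^{1/4}\rceil$, define

$$\mathcal T=\Big\{y:\prod_{j>T_1}\bar P_j(y_j)\le e^{-p\tau-\omega/2}\Big\}.$$

For $0\le i\le T$, let $\mu_i$ put mass $y_iP(y)$ at $S(y)$, where $y_0=1$. Let $\nu_i$ be the same measure restricted to $y\in\mathcal T$. Since $T_1=o(\omega)$, every $y$ with $S(y)$ within distance one of $\mathcal K$ belongs to $\mathcal T$. Hence

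$$\mu_i*k_\varepsilon=\nu_i*k_\varepsilon\ \text{ on }\mathcal K,\qquad\varepsilon\in\{\delta,\delta_1\},\quad\delta_1=T^{-d-1}. \tag{A.6}$$

Hats denote Fourier transforms on $\mathbb R^p\times[-\pi,\pi]^{d-p}$. We have $|\hat k_\varepsilon|\le1$ and $\int|\hat k_\varepsilon|^2=C\varepsilon^{-p}$. Put $\varphi_j=1-H_j+H_je^{\mathrm it^TD_j}$, so that $|\varphi_j|^2=1-4V_j\sin^2(t^TD_j/2)$. Fix a small constant $t_1$.

*High frequencies.* Let $|t|>t_1$. By Lemma 1(c), $E|\hat\mu_i(t)|^2\le(1-c)^{T-2}$. Also $\hat\nu_i=\Phi_1\Phi_2$, where the independent factors involve individuals $j\le T_1$ and $j>T_1$. Here $E|\Phi_1|^2\le(1-c)^{T_1-2}$ and $|\Phi_2|\le1$.

Given the $\bar L_j$, the expectation of $|\Phi_2|^2$ is at most

$$\sum_{y,y'\in\mathcal T}\ \prod_{j>T_1}\big|E\{P_j(y_j)P_j(y_j')e^{\mathrm i(y_j-y_j')t^TD_j}\mid\bar L_j\}\big|,$$

where only coordinates $j>T_1$ are summed. If $y_j=y_j'$, the $j$th factor is at most $e^{2/T}\bar P_j(y_j)\bar P_j(y_j')$. Otherwise it is at most $C\rho_j\bar P_j(y_j')$, where $\rho_j=|E(V_je^{\mathrm it^TD_j}\mid\bar L_j)|$.

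Bound $\prod_j\bar P_j(y_j')$ using $y'\in\mathcal T$, sum over all $y,y'$, and average over the $\bar L_j$. Individual $i_0$ contributes a bounded factor. This gives

$$E|\Phi_2|^2\le Ce^{-p\tau-\omega/2}\{e^{2/T}+C\rho(t)\}^T,\qquad\rho(t)=\sum_l\big|E\{Ve^{\mathrm it^TD}1(\bar L=l)\}\big|.$$

The last sum has $O(T)$ terms. By Lemma 1(d) and Plancherel's identity, $\rho\le\tau^{-3}+\rho^*$ with $\int(\rho^*)^2\le\tau^C$. Thus $\{\rho>2/T\}$ has measure at most $\tau^C$. For $\varepsilon\in\{\delta,\delta_1\}$, it follows that

$$E\int_{|t|>t_1}|\hat\nu_i\hat k_\varepsilon|^2\le Ce^{-cT_1}(\tau^C+e^{-p\tau-\omega/2}\delta^{-p}),\qquad E\int_{|t|>t_1}|\hat\mu_i\hat k_{\delta_1}|^2\le Ce^{-cT}\delta_1^{-p}.$$

Both bounds are at most $e^{-c'T_1}$. Let $\mathcal E$ be the event that the matrix inequality holds and all these integrals are at most $e^{-c'T_1/2}$. Markov's inequality and a union bound give its stated probability.

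*Low frequencies.* Work on $\mathcal E$. Put $\mu_u=\sum_iu_i(\mu_i-H_i\mu_0)$, and define $\nu_u$ likewise. For $|t|\le t_1$,

$$\hat\mu_u(t)=\Big(\prod_j\varphi_j\Big)\sum_iu_iV_i\,\frac{e^{\mathrm it^TD_i}-1}{\varphi_i}=O\big(T^{1/2}|t|^2e^{-cT|t|^2}\big),$$

because the term of the sum that is linear in $t$ vanishes. Plancherel's identity gives $\|\mu_u*k_{\delta_1}\|_2\le CT^{-1/2-d/4}$ and $\|\mu_0*k_{\delta_1}\|_2\le C$.

For $|t|\le t_1$ we also have $|\hat k_\delta-\hat k_{\delta_1}|\le C\delta_1$. Hence $\|\nu*(k_\delta-k_{\delta_1})\|_2\le C\delta_1$ for $\nu=\nu_0$ and $\nu=\nu_u$. By (A.6), $\|\mathsf f\|_{L_2(\mathcal K)}\le C$ and $\|\mathsf f_u\|_{L_2(\mathcal K)}\le CT^{-1/2-d/4}$.

Finally, split $\mathcal K$ by the ball of radius $T^{1/2+1/(2d)}$ about $E_*S$. Inside it, the Cauchy–Schwarz inequality bounds $\int|\mathsf f_u|$ by $CT^{-1/4}$. Outside it, the Cauchy–Schwarz and Chebyshev inequalities give $CT^{-1/(2d)}$. ∎

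**Lemma 5** *For nonrandom $g$ as in Lemma 2, $E(\psi^v-\kappa\xi^v)^2=o(T)\|v\|^2$, uniformly in $g$ and $v$. Consequently*

$$E(\psi^v\psi^w)\ \text{ and }\ \beta E(\psi^vA_0^w)\ \text{ both equal }\ T\pi_kI_k(v,w)+o(T)\|v\|\|w\|. \tag{A.7}$$

**Proof.** If $T<c_0\tau$, then $\psi^v=\kappa=0$. Otherwise, first fix covariates in $\mathcal E$. We use the following observations.

- There are at most $CT^d$ nonempty cells, and $r\delta$ is negligible.
- $|S_g(Y)-S^*|_\infty\le2\delta$.
- On a large cell $P(y)\le Ce^{-p\tau-\omega}$. Hence $\kappa=1$ there, and the unit neighborhood of its cube lies in $\mathcal K$.

*(i) Retention nearly agrees with $\kappa$.* We use Yomdin's (2011) argument for discrete Remez inequalities. For a large cell, let $N_c$ be the $2\delta$-neighborhood of $\{S_g(y):y\in c\}$ in the supremum norm. If $Y\in c$, then $S^*\in N_c$. By Lemma 4, the large cells with $\mathrm{vol}(N_c)<T^{-d-1}$ have total probability at most $CT^{-1/2}$.

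In any other large cell, let $f$ have degree at most $r$ and satisfy $|f|<1$ at all the points $S_g(y)$. Each point of $N_c$ with $|f|>1$ is within $C\delta$ of $\{f^2=1\}$. By (P1), $|f|\le1$ on a set of volume at least $T^{-d-1}/2$ in the concentric cube of side three. By (P2) and (P3),

$$|\partial_1f|\le Cr^2(CT^{d+1})^r=n^{o(1)}$$

on that cube. Homogeneity and $2^T=n^{o(1)}$ now give (5), so the cell is retained.

The event that $\Lambda>p\tau+2\omega$ and the cell of $Y$ is not large has probability at most $CT^de^{-\omega}$. Also $\mathrm{var}_*(\Lambda)\ge cT\beta^2$, so the Berry–Esseen theorem gives $\mathrm{pr}_*(|\Lambda-p\tau|\le2\omega)\le C\omega/(|\beta|T^{1/2})$. If $\hat\kappa$ indicates retention, we conclude that $\beta^4\,\mathrm{pr}_*(\hat\kappa\ne\kappa)\to0$.

*(ii) The projection removes little.* Let $u$ be as in Lemma 4. Let $G$ be a polynomial of degree at most $2r$ on the cube of each large cell, and zero elsewhere. For $t>0$, let $B$ be $\{G>t\}$ or $\{G<-t\}$.

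If $1_B\{S_g(Y)\}\ne1_B(S^*)$, then $S^*\in\mathcal K$ lies within $C\delta$ of a cube face or of a level set of a nonconstant piece of $G$. By (P1), such points have volume at most $CT^dr\delta$. By Lemma 4, this event has negligible probability. Since $|A_0^u|\le T^{1/2}$, Lemma 4 gives $|E_*\{A_0^u1_B(S_g)\}|\le CT^{-c}$.

If $E_*G(S_g)^2=1$, the Hölder and Chebyshev inequalities bound the same quantity by $Ct^{-3/2}$. Integrating the smaller of the two bounds over $t$, and rescaling, yields

$$|E_*\{A_0^uG(S_g)\}|\le CT^{-c/3}\{E_*G(S_g)^2\}^{1/2}. \tag{A.8}$$

Let $F=\Pi A_0^u$ on large cells and $F=0$ elsewhere. Take for $G$ the fitted polynomial times the degree $r$ Taylor polynomial of $e^{-\gamma^T(s-s_c)}$. With $P_c=e^{\gamma^Ts_c}/\mathcal Z$, we have $PG=P_cF\{1+o(1)\}$ and $|G|\le C|F|$ on $c$. Since $\Pi$ is an orthogonal projection,

$$cE_*F^2\le\sum_cP_c\sum_{y\in c}F^2=\sum_cP_c\sum_{y\in c}A_0^uF=E_*(A_0^uG)+o(1)E_*|A_0^uF|.$$

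Thus (A.8) implies $E_*F^2\to0$.

*(iii) The slope estimate is consistent.* The criterion defining $\hat\beta$ is strongly concave with modulus $cT$. Its gradient at $\gamma$ is $\sum_i(Y_i-H_i)D_i+O(1)$. Hence $E_*(\hat\beta-\beta)^4\le CT^{-2}$.

*(iv) Conclusion.* Let $u_i=v_i-\hat b^TD_i$ be the residuals from least squares within the block, with weights $V_i$. Then $|u|+|\hat b|\le C|v|$. Since $\Pi$ reproduces affine functions of $S_g$,

$$\psi^v-\kappa\beta A_0^u=\hat\kappa(\hat\beta-\beta)A_0^u+(\hat\kappa-\kappa)\beta A_0^u-\hat\kappa\hat\beta\,\Pi A_0^u+\hat\kappa\hat\beta\hat b_1(A^e-\Pi A^e).$$

By (iii), (i), (ii) and (A.2), respectively, each term has conditional mean square $o(|v|^2)$. The first two use $E_*(A_0^u)^4\le C|v|^4$.

On $\mathcal E$ we also have $E_*(\xi^v-\beta A_0^u)^2\le CT^{-1}|\sum_iV_iD_iv_i^\perp|^2$. The summands are independent and centered, so this has expectation at most $C\|v\|^2$.

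Off $\mathcal E$, use $E_*\{(\psi^v)^2+(\xi^v)^2\}\le C(|v|^2+T\|v\|^2)$. Conditioning on each $\mathbb C_i$ in turn gives $E(1_{\mathcal E^c}|v|^2)=o(T)\|v\|^2$. This proves the first claim, and Lemma 3 gives (A.7). ∎

**Proof of Theorem 1.** By Chebyshev's inequality and (C4), we may condition on a pilot assignment with

$$\sum_{\rm pilot}T_b\le2n_0,\qquad\sum_{\rm pilot}T_b\pi_b\beta_b^2\ge cn_0.$$

Blocks with $\pi_b>0$ have at least eight members. Let $g^\dagger\in\mathcal G_n$ satisfy $\|g^\dagger-g^0\|_\infty\le\varepsilon_n$.

*Step 1.* When four individuals match $\mathbf x$, the log ratio of the probabilities of $(1,1,0,0)$ and $(0,0,1,1)$ is $\beta_b\Delta g^0(\mathbf x)+O(\varrho)$. Hence $E\Xi_b=\varrho^{4(J+p)}\{c_b\beta_b\Delta g^0+O(\varrho)\}$ with $c_b\in[c,C]$. Also $E\Xi_b\Xi_b'=(E\Xi_b)^2$.

There are polynomially many triples, and $\varrho^{8(J+p)+2}\ge n^{-2/5}$. By Hoeffding's inequality, with probability tending to one,

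$$c\tau^{-2}(\Delta g^0)^2-C\varrho^2\le\hat\Xi\le C(\Delta g^0)^2+C\varrho^2$$

at all of them. Thus $g^\dagger$ satisfies (7). By Lipschitz continuity, any solution of (7) satisfies $|\Delta\check g(\mathbf x)|\le\epsilon_1=C\varrho(\log n)^{1/2}$ whenever $\mathbf x\in\mathcal X^3$ and $\Delta g^0(\mathbf x)=0$.

For each $s$ in the interval $g^0(\mathcal X)$, choose $x_s$ with $g^0(x_s)=s$, and put $\phi(s)=\check g(x_s)$. Then $|\check g-\phi(g^0)|\le\epsilon_1$ and

$$|\phi(s)+\phi(s')-2\phi\{(s+s')/2\}|\le\epsilon_1.$$

We apply the standard stability argument for Jensen's equation. Subtract from $\phi$ the affine function that agrees with it at the endpoints, and let $B$ be the supremum norm of the remainder. Every $s$ is the midpoint of an endpoint and another point of the interval, so $2B\le B+\epsilon_1$. Therefore $\check g$ is within $2\epsilon_1$ of an affine function of $g^0$.

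Both functions are standardized, so $\|\check g\mp g^0\|_\infty\le C\epsilon_1$ for one choice of sign. Changing the signs of $m^0$ and all $\beta_k$ leaves the model unchanged. The bounds below can be imposed for both signs at once, so we treat the case in which $\check g$ is close to $g^0$. Then $g^\dagger\in\mathcal N$, and all of $\mathcal N$ is within $2\varrho\log n$ of $g^0$.

*Step 2.* This is an argument by tests on a net, as in Birgé (1983). The entropy bound for a $C^q$ ball gives $\log|\mathcal G_n|\le Cn\varepsilon_n^2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Consider all pairs $g,g'\in\mathcal G_n$ within $2\varrho\log n$ of $g^0$, and write $v=g'-g$ and $e=g^0-g$. Use (A.3) and (A.7) for the mean. Use (A.2), Bernstein's inequality and a union bound for the fluctuation. With probability tending to one, simultaneously for these pairs,

$$\Psi_0(g,g')=\mathcal I^{P}(v,e)+o(1)\|v\|\|e\|+O\{n^{o(1)}\varepsilon_n(\|v\|+\varepsilon_n)\},$$

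where $\mathcal I^P=n_0^{-1}\sum_{\rm pilot}T_b\pi_bI_b$.

Standardization gives $\langle e,1\rangle=0$ and $\langle e,g^0\rangle=\|e\|^2/2$. Hence $\mathcal I^P(e,e)\ge c\|e\|^2$ by (A.1). The criterion at $g^\dagger$ is at most $n^{o(1)}\varepsilon_n$. At any $g$, the choice $g'=g^\dagger$ shows that it is at least $c\|e\|-n^{o(1)}\varepsilon_n$. Thus $\|\tilde g-g^0\|\le n^{o(1)}\varepsilon_n$, and Lemma 1(a) completes the proof. ∎

### A.4 Proof of Theorem 2

Condition on the pilot assignment and data. By the preceding proof, we may assume that $e=g^0-\tilde g$ satisfies

$$\|e\|+|\tilde\alpha-\alpha^0|\le n^{-0.4+o(1)},\qquad\|e\|_\infty\le(\log n)^{-3}.$$

**The spline space.** The set $\mathcal X$ contains the convex hull of a fixed ball and the points where $\tilde U$ is extreme. So, under the uniform distribution, $\tilde U$ has density at least $c(\log n)^{-J}$ on the trimmed range. For $v\in\mathcal L_0$ with spline part $\eta$, Lemma 1(b) and the inequality $\|\eta\|_\infty^2\le CN\int\eta^2$ give

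$$|Rv|\le C\|v\|,\qquad\int\eta^2\le n^{o(1)}\|v\|^2,\qquad\|v\|_\infty\le n^{0.15+o(1)}\|v\|. \tag{A.9}$$

In particular, $\sum_jv_j(x)^2\le n^{0.3+o(1)}$.

Let $\bar g$ be the spline interpolant of $\tilde m$, evaluated at $\tilde U$. For $v\in\mathcal L_0$, choose $a_1,a_2$ so that

$$v^\circ=v-1_{\mathcal X_n}(a_1+a_2\bar g)\in\mathcal L.$$

The matrix of these two equations tends to the identity. Hence $|a_1|+|a_2|\le C\|v\|$, and $Rv^\circ=Rv$.

Let $\mathbf I$ be the matrix of $\mathcal I_n$ on $\mathcal L$. For $v\in\mathcal L$ we have $\langle v,1\rangle=0$ and $\langle v,g^0\rangle=\langle v,e\rangle$. By (A.1) and (C4), the eigenvalues of $\mathbf I$ lie in $[c,C]$. The same is true of $R\mathbf I^{-1}R^T$, because $R$ is bounded and has the bounded right inverse $a\mapsto\{1_{\mathcal X_n}\tilde m'(\tilde U)X_*^Ta\}^\circ$.

**Approximation of $e$.** The inequality $\|\nabla e\|\le C\|e\|^{1/2}\|e\|_{W^{2,2}}^{1/2}$ (Adams and Fournier, 2003, Theorem 5.2), applied to the derivative in $x_0$, gives

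$$\|m^{0\prime}(U)-\tilde m'(\tilde U)\|\le n^{-0.2+o(1)}. \tag{A.10}$$

By Taylor's formula, $e$ differs from $\tilde m'(\tilde U)X_*^T(\alpha^0-\tilde\alpha)+(m^0-\tilde m)(\tilde U)$ by at most $n^{-0.6+o(1)}$ in norm. Interpolate $m^0-\tilde m$, with error $O(N^{-2})$, and apply $v\mapsto v^\circ$. This gives $w^*\in\mathcal L$ with $Rw^*=\alpha^0-\tilde\alpha$ such that, on $\mathcal X_n$,

$$e=w^*+a_1+a_2\tilde g+e_1,\qquad\|w^*\|+|a_1|+|a_2|\le n^{-0.4+o(1)},\qquad\|1_{\mathcal X_n}e_1\|\le n^{-0.6+o(1)}. \tag{A.11}$$

**The matrices.** For $v\in\mathcal L$ and a non-pilot block,

$$E\{(1-\iota_b)|v|^2\}\le CT^2(\log n)^{-1}\|v\|^2,$$

because $v$ vanishes off $\mathcal X_n$. By (A.2), trimming therefore does not affect (A.7). The pilot blocks contain $o(n)$ individuals. By (A.9), the expected remainder in (A.4) is at most $n^{-0.24+o(1)}\|v\|\|w\|$. Hence, in operator norm,

$$\Gamma=E\hat\Gamma=\mathbf I+o(1),\qquad\Omega=E\hat\Omega=\mathbf I+o(1).$$

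Independence of blocks, (A.2) and (A.9) bound the expected squared Frobenius norms of $\hat\Gamma-\Gamma$ and $\hat\Omega-\Omega$ by $n^{-1+0.62+o(1)}$. Thus both differences are $O_p(n^{-0.19+o(1)})$, and

$$\hat\Sigma=R\mathbf I^{-1}R^T+o_p(1).$$

**Normality.** By (8), $\hat\alpha-\alpha^0=R\hat\Gamma^{-1}\Psi$, where

$$v^T\Psi=n^{-1}\sum_b\iota_b(\psi_b^v-\dot\psi_b^{v,w^*}).$$

Let $\|v\|=1$, and insert (A.11). Lemma 2 and (A.9) give

$$|E\iota_b(\psi_b^v-\dot\psi_b^{v,e})|\le n^{-0.64+o(1)},\quad|E\iota_b\dot\psi_b^{v,a_1+a_2\tilde g}|\le n^{-0.79+o(1)},\quad|E\iota_b\dot\psi_b^{v,e_1}|\le n^{-0.59+o(1)}.$$

So $|E\Psi|=o(n^{-1/2})$. The same results give $E(\dot\psi_b^{v,w^*})^2\le n^{-0.48+o(1)}$ and $E\iota_b\psi_b^v=o(1)$. Therefore $n\,\mathrm{cov}(\Psi)=\Omega+o(1)$ and $|\Psi|=O_p(n^{-0.35})$. It follows that

$$\hat\alpha-\alpha^0=R\Gamma^{-1}\Psi+O_p(n^{-0.54+o(1)}).$$

The summands of $n^{1/2}R\Gamma^{-1}\Psi$ are independent and bounded by $n^{-0.19+o(1)}$. The Lindeberg theorem proves the first assertion.

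**The variance.** Note that

$$a^T(R\mathbf I^{-1}R^T)^{-1}a=\min\{\mathcal I_n(v):v\in\mathcal L,\ Rv=a\}. \tag{A.12}$$

Let $|a|=1$. Under (C5), let $v\in\mathcal L_0$ have $Rv=a$ and spline part interpolating $-a^T\eta_{n,\epsilon}$. The form $\mathcal I_n$ annihilates $1$ and $g^0$. By (A.10), $\mathcal I_n(v^\circ)\le a^T\Sigma_n^{-1}a+\epsilon+o(1)$.

Conversely, take $v\in\mathcal L$ with $Rv=a$, and extend its spline part $\eta$ by zero. For $N|t|\le1$,

$$\int\{\eta(u+t)-\eta(u)\}^2du\le Ct^2\int(\eta')^2+C|t|\,\|\eta\|_\infty^2\le CN|t|\int\eta^2.$$

Integrate over $x_0$ with $x_*$ fixed, and use $N|\tilde\alpha-\alpha^0|\le n^{-0.1+o(1)}$. With (A.9) and (A.10), this shows that $v$ is within $o(\|v\|)$ of $m^{0\prime}(U)X_*^Ta+\eta(U)$. Since $\|v\|^2\le C\mathcal I_n(v)$, we get $\mathcal I_n(v)\ge\{1-o(1)\}a^T\Sigma_n^{-1}a$.

As $\epsilon$ is arbitrary, (A.12) gives $R\mathbf I^{-1}R^T-\Sigma_n\to0$. ∎

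### A.5 Proof of Theorem 3

Let $v^a=m^{0\prime}(U)X_*^Ta-a^T\eta(U)$, with $\eta=\eta_{n,\epsilon}$ in part (a) and $\eta=0$ in part (b). Consider the perturbation

$$\alpha=\alpha^0+n^{-1/2}a,\qquad m=m^0-n^{-1/2}a^T\eta,\qquad\gamma_k'=\gamma_k-n^{-1/2}\beta_kb_k(v^a). \tag{A.13}$$

Its score in a block is $\xi^{v^a}=a^T\xi$, say. We mix over the parameters of each small population so as to cancel this score where $\kappa=0$. Building priors from polynomial approximations is a known lower-bound device; see Lepski et al. (1999).

In the next two parts, fix a population of size $T<2T_*$.

**An approximation to $(1-\kappa)\xi$.** For this proof put

$$\delta=e^{-\tau+\omega/(2p)},\qquad\bar r=\lceil\tau^4/\delta\rceil,\qquad\rho=(\log n)^{-4}.$$

Then $\bar r\tau=o(\log n)$. With $\mathsf T_{\bar r}$ the Chebyshev polynomial, define on $\mathbb R^p$

$$\phi(u)=\mathsf T_{\bar r}\{1+(\delta^2-|u|^2)/\tau^4\}\big/\mathsf T_{\bar r}(1+\delta^2/\tau^4).$$

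We have $\phi(0)=1$ and $|\phi|\le1$ for $|u|\le\tau^2$. The inequality $\mathsf T_j(1+x)\ge(1+\sqrt{2x})^j/2$ gives $|\phi|\le2e^{-\tau^2}$ for $\delta\le|u|\le\tau^2$.

Partition the covariate space into at most $\rho^{-C}$ sets of diameter at most $\rho$. Choose one representative in each set, and use a bar for quantities computed at the representatives. Let $S^c$ denote the first $p$ coordinates of $S$. Put

$$\mathcal T_-=\{y:\bar P(y)\ge e^{-p\tau+\omega}\}.$$

Call $y\in\mathcal T_-$ *isolated* if $|\bar S^c(y)-\bar S^c(y')|>2\delta$ for every other $y'\in\mathcal T_-$. Let $\mathbf s$ have coordinates $\{e^{\rho S_j(Y)}-1\}/\rho$ for $j\le p$, and define

$$F=\sum_{y\ \rm isolated}\bar\xi(y)\,\phi\{\mathbf s-\bar S^c(y)\}.$$

At most one center lies within $\delta$ of $\mathbf s$, and $2^Te^{-\tau^2}$ is negligible. Hence $|F|\le CT$. Also $|\mathbf s-\bar S^c(Y)|\le C\rho T^2$ and $|\bar\xi(Y)-\xi|\le C\rho T$. By (P3), $\phi\{\mathbf s-\bar S^c(Y)\}-1$ is negligible.

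Consequently $F-\xi1(Y\in\mathcal T_-)$ is negligible unless some $y'\in\mathcal T_-$ with $y'\ne Y$ has $|S^c(y')-S^c(Y)|\le3\delta$.

To bound the probability of this exception, first discard the event that some $X_i$ lies in the set removed in Lemma 1(d). That event has probability at most $T\tau^{-3}$. Next use

$$1(y'\in\mathcal T_-)\le2e^{p\tau-\omega}P(y').$$

This replaces the sum over $y'$ by an expectation over a conditionally independent copy $Y'$ of $Y$. If $Y_j\ne Y_j'$ and the other individuals are fixed, the continuous part of $D_j$ must lie in one of two balls of radius $3\delta$. Summing over $j$, the exception has probability at most

$$T\tau^{-3}+T\tau^Ce^{p\tau-\omega}\delta^p=T\tau^{-3}+T\tau^Ce^{-\omega/2}=o(1/T).$$

Finally, $1(Y\in\mathcal T_-)=1-\kappa$ unless $|\Lambda-p\tau|\le2\omega$. Lemma 3 now gives, for $F_0=F-EF$,

$$E|\xi-F_0-\kappa\xi|^2=o(T),\qquad E\{a^T(\xi-F_0)\}^2=T\pi_kI_k(v^a,v^a)+o(T). \tag{A.14}$$

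**Representation as a signed mixture.** Let $\vartheta=(G,t)$, where $G$ is a positive function of the covariates and $t\in\mathbb R^p\times\{0\}$. Multiply the law of one individual by $G(\mathbb C)e^{Yt^TD}$ and normalize. The result is again of the form (3), with coefficient $\gamma+t$ and covariate density proportional to $fG(1-H+He^{t^TD})$. Its likelihood ratio for the population is

$$\mathsf R_\vartheta=c_\vartheta\,e^{t^TS(Y)}\prod_iG(\mathbb C_i).$$

We use only $|t|\le2\bar r\rho$ and $\|G-1\|_\infty\le T\rho$. For these, $c_\vartheta$ and $\mathsf R_\vartheta$ lie in $[1/2,2]$.

As a polynomial in the $e^{\rho S_j(Y)}$, we can write $F=\sum_t\mathsf a_t(\mathbb C_1,\ldots,\mathbb C_T)e^{t^TS(Y)}$ with $|t|\le2\bar r\rho$. The absolute coefficients of $\mathsf T_{\bar r}$ sum to at most $3^{\bar r}$. Therefore

$$\sum_t|\mathsf a_t|\le CT2^T(C\rho^{-2})^{\bar r}=n^{o(1)}.$$

Each $\mathsf a_t$ is symmetric in the individuals. It is also constant on each of the at most $\rho^{-CT}=n^{o(1)}$ products $B_1\times\cdots\times B_T$ of partition sets. For independent random signs $\varsigma_j$, the polarization identity reads

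$$\sum_{\text{permutations }\sigma}\ \prod_i1_{B_{\sigma(i)}}(\mathbb C_i)=\rho^{-T}E_\varsigma\Big[\varsigma_1\cdots\varsigma_T\prod_i\Big\{1+\rho\sum_j\varsigma_j1_{B_j}(\mathbb C_i)\Big\}\Big].$$

Indeed, only terms containing each $\varsigma_j$ exactly once in the expanded product survive.

It follows that $F_0=\int\mathsf R_\vartheta\,d\nu(\vartheta)$ for a finitely supported vector of signed measures $\nu=(\nu^1,\ldots,\nu^J)$ of total variation $n^{o(1)}$. The constant $EF$ is carried by $\vartheta_0=(1,0)$. Each $\nu^j$ has total mass zero, since $EF_0=0$.

**Local asymptotic normality.** Let $\mathsf d_0$ be the unit mass at $\vartheta_0$. Let $\bar\nu$ be $\mathsf d_0+\sum_j|\nu^j|$, normalized to mass one. For fixed $a$ and large $n$,

$$\mathsf P_a=(1-n^{-1/4})\mathsf d_0+n^{-1/4}\bar\nu-n^{-1/2}a^T\nu$$

is a probability measure. Independently for each small population, draw $\vartheta$ from its $\mathsf P_a$. Then apply the shifts in (A.13), keeping the tilted covariate density. For the other populations apply only (A.13), and put $F_0=0$ in their blocks. Every resulting model lies in $\mathcal U_n$.

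Call the mixture $Q_a$. Blocks remain independent under it. The shifts change a block likelihood by a factor $1+O(Tn^{-1/2})$, and $\mathsf P_a$ gives mass $1-O(n^{-1/4})$ to $\vartheta_0$. Hence, uniformly in the data,

$$\frac{dQ_{a,b}}{dQ_{0,b}}=1+\zeta_b,\qquad\zeta_b=n^{-1/2}a^T(\xi_b-F_{0b})+O(n^{-3/4+o(1)}).$$

Under $Q_0$, the $\zeta_b$ are independent, exactly centered and uniformly small. The centered remainders have total variance at most $n^{-1/2+o(1)}$. The density of $Q_{0,b}$ relative to the original law is $1+O(n^{-1/4})$. Thus (A.14) gives

$$\sum_bE_{Q_0}\zeta_b^2=\mathcal I_n(v^a)+o(1). \tag{A.15}$$

In part (b), the right side tends to zero by (A.1). So the chi-square distance, and hence the total variation distance, between $Q_a$ and $Q_0$ tends to zero. Taking $|a|>2B$ proves the claim.

In part (a), take a subsequence along which the maximal risk tends to its lower limit. Pass to a further subsequence along which $\mathcal I_n(v^a)\to a^T\mathbf I_\epsilon a$. By (4) and (C5),

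$$\Sigma^{-1}\le\mathbf I_\epsilon\le\Sigma^{-1}+\epsilon\,\mathrm{Id}.$$

Expand $\sum_b\log(1+\zeta_b)$. The Lindeberg theorem and Chebyshev's inequality give

$$\log(dQ_a/dQ_0)=a^T\Delta_n-\tfrac12a^T\mathbf I_\epsilon a+o_p(1),\qquad\Delta_n\to\mathrm{Normal}(0,\mathbf I_\epsilon).$$

We now apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For such experiments, it states that

$$\sup_{\mathcal A\ \rm finite}\ \liminf_n\ \max_{a\in\mathcal A}E_{Q_a}\mathsf L\{n^{1/2}(\bar\alpha-\alpha^0)-a\}\ge E\,\mathsf L\{\mathrm{Normal}(0,\mathbf I_\epsilon^{-1})\}.$$

A risk under $Q_a$ is an average of risks in $\mathcal U_n$. Letting $\epsilon\to0$ proves the lower bound.

**Attainment.** Take any sequence of models in $\mathcal U_n$. Standardizing its score changes its parameters by $O(n^{-2/5})$. It then satisfies (C1)–(C3) with $2M$ in place of $M$.

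Its forms $I_k$ differ from the original ones by $o(1)$ in operator norm, uniformly in $k$. If $n_k\ge T_*$, then $\pi_k=1$ in both models. Otherwise, $\Lambda_k$ changes by $o(1)$ uniformly, and the law of the population changes by $o(1)$ in total variation. By (A.5), $\beta_k^2\pi_k$ changes by $o(1)$. Hence $\mathcal I_n$ changes by $o(1)$ in operator norm, and (C4) persists.

Theorem 1 and the first assertion of Theorem 2 therefore apply to this sequence. In particular, $\tilde g$ is within $n^{-0.4+o(1)}$ of the original $\pm g^0$. The variance calculation in Appendix A.4 needs nothing more about $\tilde g$, so $\hat\Sigma\to\Sigma$ in probability. Thus $n^{1/2}(\hat\alpha-\alpha)\to\mathrm{Normal}(0,\Sigma)$ along every such sequence. This gives convergence of the maximal risk. ∎

### A.6 Proof of Theorem 4

Lemmas 1–5 concern one disease at a time, and remain valid. Replace $\pi_kI_k$ by $\sum_\ell\pi_{k\ell}I_{k\ell}$ in the proofs of Theorems 1 and 2. The calculations of means are additive over diseases. The concentration and central limit arguments use independence only between blocks. Their bounds on summands and second moments increase by at most a constant factor.

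The only relation that changes is $\Omega=\mathbf I+o(1)$. Since $\min\pi_{k\ell}\to1$, Lemmas 3 and 5 allow us to replace each $\psi_{b\ell}^v$ by $\xi_{b\ell}^v$ in mean square. Uniformly over unit vectors $v\in\mathcal L$, this gives

$$v^T\Omega v=n^{-1}\sum_kn_kE_k\Big\{\sum_\ell\beta_{k\ell}(Y_\ell-H_\ell)v_\ell^\perp\Big\}^2+o(1).$$

The conditional correlation matrices have eigenvalues between $1/M$ and $M$. So the leading term lies between $\mathcal I_n(v)/M$ and $\{M+o(1)\}\mathcal I_n(v)$. Therefore the eigenvalues of $R\Gamma^{-1}\Omega\Gamma^{-T}R^T$ are bounded above and below. As in Appendix A.4, this matrix is the asymptotic covariance of $n^{1/2}(\hat\alpha-\alpha^0)$, and $\hat\Sigma$ estimates it consistently. ∎
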